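# A Short Proof of the Hard Trimming Bound for the Extended BIC with Well Separated Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Riani, Atkinson, Corbellini, Farcomeni and Laurini on choosing the trimming level in regression by BIC. The assumptions are that the initial subset is outlier free and contains a positive fraction of the data, and that the non-centrality parameters of the outliers grow uniformly faster than the sample size. The proportion of observations retained is then asymptotically at most the proportion uncontaminated. The selected subset eventually contains no outlier, both for Least Trimmed Squares and, when leverages are bounded, for the Forward Search. The restriction on leverages is implicit in the original treatment, and an example shows that it cannot be dropped. The only probabilistic ingredient of the proof is a bound on the sum of the squared errors.

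*Keywords:* Bayesian Information Criterion (BIC); Forward Search; Least Trimmed Squares; masking; mean shift outlier model.

## 1. Introduction

We give an elementary proof of Theorem 1 of Riani et al. (2024), which concerns the subset of observations that maximizes an extended BIC. The theorem bounds the limiting proportion of observations in this subset and asserts that the subset is eventually free of outliers. The original proof, the only one known to us, argues by contradiction. It uses the strong consistency of the initial estimate, the limit of a trimmed variance and a rate of divergence for contaminated fits. We instead count the outliers in the selected subset. One inequality for this count gives both assertions.

Section 2 introduces the model and the conditions. Two points in the original formulation need care. First, the separation condition is printed as $\lambda_{hi}=o(n)$ but is described, and used, as growth faster than $n$. We follow the description. Second, the parameters $\lambda_{hi}$ are introduced on the premise that leverages tend to zero, which is attributed to a condition on the full design. That implication fails in general, so we make a weaker premise, bounded leverages, explicit. It is needed only for the second assertion and only for the Forward Search.

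The whole proof is in §3.1. In §3.2 we add that, under the assumptions for the second assertion, the bound is attained. The examples of §4 show that the theorem is false with the printed rate, with separation required only at outlier free fits, or without the premise on leverages. Section 5 compares the two proofs and gives two extensions, and §6 mentions related work.

## 2. Hard Trimming and the Extended BIC

### 2.1. Mean Shift Outlier Model

Let $\mathcal H$ be the set of the $h^*$ uncontaminated observations and $\mathcal H^o$ the set of outliers. In the mean shift form (Cook and Weisberg, 1982) the data are
$$y=X\beta+\delta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\qquad \delta_i=0\ \text{ for } i\in\mathcal H .$$
Here $X$ is $n\times p$ with rows $x_i^T$ and $p$ is fixed, while $X$, $\delta$ and $\mathcal H$ may depend on $n$. Since $\Pr(\chi_n^2>2n)\le(2/e)^{n/2}$, the Borel–Cantelli lemma gives
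$$\|\epsilon\|^2=O(n)\quad\text{almost surely.}\tag{1}$$

### 2.2. The Forward Search and Least Trimmed Squares

Hard trimming produces a subset $S^*(h)$ of $h$ observations for each $h_0\le h\le n$. We write $X(h)$, $\delta(h)$ and $\epsilon(h)$ for the rows in this subset, with $X(h)$ of full rank. Least squares on $S^*(h)$ gives residuals $e_i(h)$ for all $n$ observations. Their sum of squares over the subset is $R_h$.

In the Forward Search (FS; Atkinson and Riani, 2000), $S^*(h+1)$ is formed from the $h+1$ smallest of the $|e_i(h)|$. In Least Trimmed Squares (LTS; Rousseeuw, 1984), $S^*(h)$ minimizes the residual sum of squares over all subsets of size $h$. The criterion of Riani et al. (2024) is
$$\mathrm{BICH}(h)=-n\log(R_h/h)-(p+n-h)\log n .$$
Let $\tilde h$ be any maximizer. On exponentiating, $\mathrm{BICH}(\tilde h)\ge \mathrm{BICH}(g)$ becomes
$$R_{\tilde h}/\tilde h\ \le\ (R_g/g)\,n^{(\tilde h-g)/n},\qquad h_0\le g\le n.\tag{2}$$

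### 2.3. Leverage and Separation

The design condition of the original theorem is

**Condition 1.** $X^TX/n$ converges to a non-singular matrix.

Riani et al. (2024, §3.3) take this to imply that the leverages $l_{hi}=x_i^T\{X(h)^TX(h)\}^{-1}x_i$ tend to zero. We do not use Condition 1. At one point we use

**Condition 1′.** There is a constant $C$ such that $l_{hi}\le C$ for all $i$, whenever $S^*(h)$ is outlier free.

The systematic part of $e_i(h)$ is the residual from regressing $\delta$ on the same subset,
$$\mu_i(h)=\delta_i-x_i^T\{X(h)^TX(h)\}^{-1}X(h)^T\delta(h).$$
The non-centrality parameter is $\lambda_{hi}=\mu_i^2(h)/\sigma^2$. Separation means that, for outliers, it grows faster than $n$. As the ranges of $h$ and $i$ change with $n$, we understand this uniformly.

**Condition 2.** $L/n\to\infty$ almost surely, where $L=\min\{\mu_i^2(h): i\in\mathcal H^o,\ h_0\le h\le n\}$.

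If there are no outliers the next theorem is trivial, so we suppose that there are some.

## 3. Extended BIC for Outlier Detection

### 3.1. Exclusion of Outliers

**Theorem 1.** *Assume Condition 2. Let $h^*/n\to1-\gamma$, and let $S^*(h_0)$ be outlier free with $\lim_n h_0/n>0$. Then, almost surely:*

*(a) however the subsets are generated, $\limsup_n \tilde h/n\le 1-\gamma$;*

*(b) for LTS, and for the FS under Condition 1′, $S^*(\tilde h)$ is outlier free for all large $n$.*

**Proof of Theorem 1.** Let $k_h$ be the number of outliers in $S^*(h)$ and put $k=k_{\tilde h}$, so that $\tilde h\le h^*+k$. By (1) and Condition 2,
$$\eta=\frac{4n\|\epsilon\|^2}{h_0L}\to0 .$$
Take $n$ so large that $\eta<1/2$. In particular $\|\epsilon\|<\sqrt L/2$.

On $S^*(h)$ the vector with elements $e_i(h)-\mu_i(h)$ is an orthogonal projection of $\epsilon(h)$, so its norm is at most $\|\epsilon\|$. Hence $\sqrt{R_h}\ge\sqrt{k_hL}-\|\epsilon\|$, and
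$$R_h\ge k_hL/4\ \text{ for all } h,\qquad R_h\le\|\epsilon\|^2\ \text{ if } k_h=0.\tag{3}$$
Substitution in (2), with $\tilde h/g\le n/h_0$, gives
$$k\le\eta\, n^{(\tilde h-g)/n}\qquad\text{whenever } k_g=0.\tag{4}$$

(a) Take $g=h_0$. Then $k\le\eta n$, and so $\tilde h/n\le h^*/n+\eta$.

(b) We first check that $k_{h^*}=0$. For LTS, $\mathcal H$ is one of the competing subsets, so $R_{h^*}\le\|\epsilon\|^2<L/4$ and (3) applies. For the FS, suppose that $k_h=0$. Then $\mu_i(h)=\delta_i$, which is zero on $\mathcal H$ and at least $\sqrt L$ in modulus on $\mathcal H^o$. By the Cauchy–Schwarz inequality,
$$|e_i(h)-\delta_i|\le(1+\sqrt{l_{hi}}\,)\|\epsilon\|\le(1+\sqrt C)\|\epsilon\|<\sqrt L/2$$
for large $n$, uniformly in $h$ and $i$. Every member of $\mathcal H$ therefore has a smaller absolute residual than every outlier, and $k_{h+1}=0$ if $h<h^*$. Induction from $h_0$ gives $k_{h^*}=0$.

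Now take $g=h^*$ in (4). By convexity $n^t\le1+nt$ for $0\le t\le1$, so
$$k\le\eta\,n^{k/n}\le\eta(1+k).$$
Since $\eta<1/2$, the integer $k$ is zero. □

Normality was used only through (1). The restriction $\gamma<0.5$ of the original statement was not needed.

### 3.2. The Limiting Trimming Level

Riani et al. write a limit where we have an upper limit. Under the assumptions of Theorem 1(b) the limit does exist. This follows from a lower bound, which also serves for the examples.

**Lemma 1.** *Let $\lim_n h_0/n>0$. There is $c>0$ such that, almost surely for large $n$, $R_h\ge cn$ for all $h\ge h_0$, and*
$$\frac{\tilde h}{n}\ \ge\ \frac gn-\frac{\log\{R_g/(cg)\}}{\log n},\qquad h_0\le g\le n.\tag{5}$$

**Proof of Lemma 1.** Choose $a>0$ with $h_0-p\ge an$ for large $n$, and then $s>0$ with $(1+2s)^{a/2}\ge4e$. For a fixed subset of at least $h_0$ observations the residual sum of squares is $\sigma^2Q$, where $Q$ is non-central chi-squared on at least $an$ degrees of freedom. Thus
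$$\Pr(Q\le n/s)\le e^n\,\mathrm E\,e^{-sQ}\le e^n(1+2s)^{-an/2}\le4^{-n}.$$
There are at most $2^n$ subsets, so the Borel–Cantelli lemma gives the first claim with $c=\sigma^2/s$. The left side of (2) is then at least $c$, which gives (5). □

**Corollary 1.** *Under the assumptions of Theorem 1(b), $\tilde h/n\to1-\gamma$ almost surely.*

**Proof of Corollary 1.** We showed that $k_{h^*}=0$, so $R_{h^*}=O(n)$ by (1) and (3). Take $g=h^*$ in (5) and combine the result with Theorem 1(a). □

## 4. Examples

Three examples justify the form of the conditions in §2.3. In each, $p=1$, $\sigma=1$, $h_0=\lceil n/2\rceil$, $\gamma=1/4$ and Condition 1 holds. Asymptotic statements hold almost surely.

### 4.1. Example 1: The Printed Rate

Let $x_i=1$ for all $i$. The outliers are the observations with $i$ a multiple of four, and they have a common shift $d$. For them $\mu_i(h)=d(1-k_h/h)$.

If $d=1$, then $\lambda_{hi}=o(n)$ in the usual sense of the symbol. But $R_n=O(n)$, and (5) with $g=n$ gives $\tilde h/n\to1>1-\gamma$. The printed rate therefore cannot be read literally.

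### 4.2. Example 2: Separation at Outlier Free Fits Only

With the same set of outliers, let $x_i=1$ and $\delta_i=n^{0.55}$ on $\mathcal H^o$, and let $x_i=i^{-0.45}$ on $\mathcal H$. All leverages are at most $n^{0.9}/h_0\to0$. Whenever $k_h=0$, the outliers have $\lambda_{hi}=n^{1.1}$.

The trial coefficient $\beta+n^{0.55}$ shows that
$$R_n\le2n^{1.1}\sum_{i\le n}i^{-0.9}+2\|\epsilon\|^2=O(n^{1.2}).$$
By (5), $\liminf_n\tilde h/n\ge0.8>1-\gamma$. So, without a stronger assumption on the design, Condition 2 must cover contaminated fits too.

### 4.3. Example 3: Unbounded Leverage

Let $x_1=0$, let $x_i=1$ when $i$ is a multiple of four, and let $x_i=e^{-i^2}$ otherwise. Let $\mathcal H$ consist of the $i>\sqrt n$ that are not multiples of four. Write $A_m$ for the $m$ members of $\mathcal H$ with smallest $x_i$, and start the FS from $A_{h_0}$.

Put $\delta_1=n^{0.6}$, so that $\mu_1(h)=n^{0.6}$ for every subset. For any other outlier $i$ and any subset of size at least $h_0$, $\mu_i$ is a linear form in the remaining shifts, in which $\delta_i$ has a non-zero coefficient. There are finitely many such forms. Choose the shifts so that none vanishes, and scale them until all the forms exceed $e^{2n^2}$ in modulus. Then Condition 2 holds.

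The fits to $A_m$ and to $A_m\cup\{1\}$ coincide. Their residuals are $\delta_i+\epsilon_i-x_iZ_m/s_m$, where $s_m^2=\sum_{j\in A_m}x_j^2$ and $Z_m$ is standard normal. By the Borel–Cantelli lemma, eventually $|\epsilon_i|\le\log n$ and $n^{-3}\le|Z_m|\le\log n$ for all $i$ and $m$. Successive values of $x_i$ in $\mathcal H$ differ by a factor of at least $e^{2\sqrt n}$. For large $n$ the absolute residuals therefore come in the following increasing order:

1. those of $A_m$, which are at most $2\log n$;
2. that of observation 1, which is $n^{0.6}+O(\log n)$;
3. those of the rest of $\mathcal H$, in increasing order of $x_i$, which lie between $e^{\sqrt n}$ and $2e^{n^2}\log n$;
4. those of the other outliers.

By induction, $S^*(m+1)=A_m\cup\{1\}$ for $h_0\le m\le h^*$. Only the initial subset is thus outlier free. However, $R_{h^*+1}=O(n^{1.2})$, so (5) with $g=h^*+1$ gives $\liminf_n\tilde h/n\ge0.55$. Eventually $\tilde h>h_0$, and the selected subset contains an outlier.

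For the FS, therefore, Theorem 1(b) is false under Conditions 1 and 2 alone.

## 5. Comparisons and Extensions

### 5.1. The Original Proof

The idea of comparing the maximizer with the initial subset is due to Riani et al. (2024). In our proof, the projection bound (3) replaces their appeals to strong consistency, to the variance of the truncated normal distribution and to the limiting distribution of the residuals.

Their argument also takes $\log(R_h/h)$ to diverge faster than $\log n$ once the subset contains an outlier. Condition 2 does not imply this. In Example 1 take $d^2=n\log n$, so that Conditions 1, 1′ and 2 all hold. By the ordering in §3.1, the FS subset $S^*(h^*+1)$ has exactly one outlier, whence $R_{h^*+1}=O(n\log n)$. Together with Lemma 1 this gives
$$\mathrm{BICH}(h^*+1)-\mathrm{BICH}(h_0)\ge\{1/4-o(1)\}\,n\log n .$$
A contaminated subset can thus be preferred to the initial one. Keeping the factor $k_h$ in (3) avoids this difficulty in part (a), and the comparison with $h^*$ avoids it in part (b).

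Under stronger separation the comparison with $h^*$ is unnecessary. If $L/n^2\to\infty$, then $k\le\eta n\to0$. The one line proving (a) then also excludes all outliers, for any design and any rule for generating the later subsets.

### 5.2. Estimation of $\sigma^2$

For finite samples Riani et al. divide $R_h/h$ by $v(h)$, the variance of a standard normal variable truncated to its central fraction $h/n$. We have $v(h_0)\le v(h)\le1$, with $v(h_0)$ bounded away from zero. Inequality (2) then holds with an extra factor $1/v(h_0)$ on the right. Theorem 1 follows for the corrected criterion on replacing $\eta$ by $\eta/v(h_0)$.

### 5.3. Masking

Condition 2 can be exchanged for a condition on the shifts alone, provided the uncontaminated part of each subset carries a fixed share of the information. Design conditions of this kind are used, for example, by Bhatia et al. (2015).

**Corollary 2.** *In Theorem 1, Conditions 1′ and 2 may be replaced by the assumptions that $\min_{i\in\mathcal H^o}\delta_i^2/n\to\infty$ and that, for a constant $K>0$ and all $h$ and $b$,*
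$$\|Xb\|^2\le K^2\sum_{i\in S^*(h)\cap\mathcal H}(x_i^Tb)^2.\tag{6}$$

**Proof of Corollary 2.** Let $b$ be the coefficient in the regression of $\delta(h)$ on $X(h)$, and let $M^2=\sum_{i\in S^*(h)}\mu_i^2(h)$. On $\mathcal H$ we have $\mu_i(h)=-x_i^Tb$, so $\|Xb\|\le KM$ and
$$\|\delta(h)\|\le M+\|Xb\|\le(1+K)M .$$
Redefine $L=\min_{i\in\mathcal H^o}\delta_i^2/(1+K)^2$. Then $L/n\to\infty$, $M^2\ge k_hL$, and $|\delta_i|\ge\sqrt L$ on $\mathcal H^o$. These are the only properties of $L$ used in §3.1. Finally, $l_{hi}=\max_{u\ne0}(x_i^Tu)^2/\|X(h)u\|^2\le K^2$. □

In the location model with $h_0\ge n/2$ and $\gamma<0.5$, inequality (6) holds for large $n$ whatever the subsets.

## 6. Discussion

The proof rests on a balance between two quantities. Relative to the fit to $\mathcal H$, admitting $k\ge1$ outliers multiplies the residual variance by at least $k/\eta$. The reduced penalty compensates for a factor of at most $n^{k/n}\le1+k$.

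Comparison with the true model is the standard route to the consistency of the BIC of Schwarz (1978); see Claeskens and Hjort (2008). She and Owen (2011) tune a mean shift model by a modified BIC, and She et al. (2021) give non-asymptotic theory for related criteria. Cerioli et al. (2014) study the multivariate FS under a separation condition. Berenguer-Rico et al. (2023) discuss consistent estimation of the number of good observations for LTS under a different model of contamination.

We have kept the separation rate of the original theorem, which is a strong requirement. The results say nothing about performance at a given sample size when the shifts are moderate.
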